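# BOUNDED-DEGREE ROOTED TREES IN ARBITRARY GRAPHS, TO WITHIN TWO OF THE CAPACITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper compares the bounded-degree rooted tree polytope of an arbitrary graph with an explicit relaxation in edge variables. For every point $x$ of the relaxation, some convex combination of rooted trees, each exceeding every capacity by at most two, lies between $x$ and $2x$. Both constants are best possible for this relaxation. For nonnegative weights, a polynomial-time algorithm therefore finds a rooted tree that is at least as heavy as every bounded-degree rooted tree and exceeds each capacity by at most two. For weights of either sign the same holds with the negative weights of the competing tree counted twice, which covers the prize-collecting Steiner tree problem with degree bounds. If every node that the tree may omit has capacity at most two, an excess of one suffices and no weight is doubled.

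**Keywords:** Bounded-Degree Rooted Tree; Polytope; Iterative Relaxation; Prize-Collecting Steiner Tree

**Mathematics Subject Classification.** 90C27, 90C57, 68W25, 05C85

## 1. Introduction

Let $G=(V,E)$ be an undirected graph with a *root* $r$ and a positive integer *capacity* $c_v$ at each node $v$. A *rooted tree* is a subtree of $G$ that contains $r$, and it need not span $G$. It is *bounded-degree* if each of its nodes $v$ has degree at most $c_v$. The convex hull of the edge incidence vectors of these trees is the *Bounded-Degree Rooted Tree polytope* $\mathcal B(G,r,c)$. Maximizing a linear function over it is the *Maximum-Weight Bounded-Degree Rooted Tree Problem* (MWBDRTP). We give an approximate description of this polytope that holds in every graph.

The problem models the distribution of a video stream through peers with limited upload bandwidth [13]. Kerivin and Zhao [14] began its polyhedral study. They found several families of facets and obtained totally dual integral descriptions on trees and cycles. They also showed that new facets appear as soon as two graphs are glued at a node other than the root. No tractable exact description can be expected in general, since the problem contains the longest path problem, which has no constant-factor approximation unless P = NP [12]. In [14] the difficulty is traced to two features: the degree bounds and the free choice of the node set.

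When the nodes to be connected are prescribed, a small excess over the degree bounds removes most of the difficulty. Fürer and Raghavachari [5] find unweighted Steiner trees with excess one. Goemans [7] finds spanning trees of optimal cost with excess two, and Singh and Lau [20] reduce the excess to one. Their result extends to forests, where no connectivity is required [21]. For weighted Steiner trees and forests, Lau and Singh [17] obtain twice the optimal cost with excess three; see [18] for a recent use of this bound.

When the node set is free, the comparable results have no degree bounds. Goemans and Williamson [8] approximate the prize-collecting Steiner tree problem within a factor of two. A theorem of Bang-Jensen, Frank and Jackson [2] leads to decompositions of fractional solutions into non-spanning trees [3, 4]. With both features present, the earlier guarantees that we know of multiply the degree bounds. Khandekar, Kortsarz and Nutov [15] lose a constant factor in the degrees for prize-collecting problems. Kortsarz and Nutov [16] reduce the problem of reaching $k$ terminals to a group Steiner problem, losing a logarithmic factor.

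We obtain an additive guarantee with both features present. For a relaxation $\mathcal R(G,r,c)$ built from inequalities of [14] and a common extension of two of them, we prove that

$$\text{for every } x\in\mathcal R(G,r,c)\text{ there is } \bar x\in\mathcal B(G,r,c+2)\text{ with } x\le\bar x\le 2x .$$

The proof gives polynomial-time algorithms with the following guarantees, where the optimum always refers to the original capacities.

- For MWBDRTP with nonnegative weights: at least the optimal weight, with excess two. The same holds for connected subgraphs in place of trees.
- For the prize-collecting Steiner tree problem with degree bounds: at most twice the edge cost of an optimal tree plus its penalty, with excess two. For Steiner trees, though not for forests, this lowers the excess of [17] from three to two.
- For weights of either sign, when every node that may be omitted has capacity at most two: at least the optimal weight, with excess one. This contains the upper-bound theorem of Singh and Lau. It also yields a tree of maximum degree three that is as heavy as the heaviest path.

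The rounding follows the iterative relaxation method of [20], with uncrossing as in [11], applied to the node-and-edge formulation studied in [6]. The obstacle is that tight constraints of that formulation do not uncross when the node variables are fractional. The main new step is to add a laminar family of sets that a tree may leave by at most two edges. This restores uncrossing, and every point of $\mathcal R(G,r,c)$ can be moved into such a polytope at the price of one unit of capacity.

Section 2 defines the relaxation, states the main results and shows that the constants are tight. Section 3 proves the rounding theorem, and Section 4 applies it to the relaxation. Section 5 treats connected subgraphs and prize-collecting tours.

We close the introduction with notation. Graphs are simple. The empty rooted tree of [14] is identified with the single node $r$. For $S\subseteq V$, the edges with one end in $S$ form $\delta(S)$ and those with both ends in $S$ form $E[S]$. The edges between disjoint sets $S$ and $S'$ form $[S,S']$. We write $x(F)=\sum_{e\in F}x_e$ and $y(S)=\sum_{v\in S}y_v$. For edge weights $w$ and node weights $p$, their totals over a subgraph $T$ are $w(T)$ and $p(T)$. The positive and negative parts of $w$ are $w^+$ and $w^-$, so $w=w^+-w^-$.

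Two sets *cross* if they meet and neither contains the other. A family without crossing sets is *laminar*. In algorithmic statements all data are rational. We use the facts that submodular functions can be minimized in polynomial time, and that polynomial-time separation yields an optimal extreme point of a polytope in polynomial time [10].

## 2. The relaxation

Let $\mathcal R(G,r,c)$ be the set of vectors $x\in\mathbb R^E$ satisfying

$$x(E[Q])\le |Q|-1\qquad\text{for all }\emptyset\ne Q\subseteq V,\tag{1}$$

$$x(E[Q])\le (|Q|-1)\,x(\delta(S))\qquad\text{for all }\emptyset\ne Q\subseteq S\subseteq V\setminus\{r\},\tag{2}$$

$$x(\delta(v))\le c_v\qquad\text{for all }v\in V,\tag{3}$$

$$x(\delta(v))\le c_v\,x(\delta(S))\qquad\text{for all }v\in S\subseteq V\setminus\{r\},\tag{4}$$

$$x_e\ge 0\qquad\text{for all }e\in E.\tag{5}$$

Inequalities (1), (3) and (5) belong to the formulation in [14]. Inequalities (4) are the upload-capacity inequalities of [14], without the refinement for nodes of capacity one. Family (2) consists of the connectivity inequalities when $|Q|=2$, and its case $Q=S$ occurs in an example in [14, Section 5].

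A rooted tree with no edge in $\delta(S)$ has no node in $S$ when $r\notin S$. Hence (2) and (4) are valid, and $\mathcal B(G,r,c)\subseteq\mathcal R(G,r,c)$.

### 2.1. Main results

For $x\ge0$, put $\kappa_r(x)=1$ and, for $v\ne r$,

$$\kappa_v(x)=\min\bigl\{1,\ \min\{x(\delta(S)) : v\in S\subseteq V\setminus\{r\}\}\bigr\}.$$

**Theorem 2.1.** *Let $x^*\in\mathcal R(G,r,c)$. There is a probability distribution on the rooted trees $T$ with $\deg_T(v)\le c_v+2$ for all $v$ such that*

$$x^*_e\le\Pr[e\in T]\le 2x^*_e\quad\text{for all }e\in E,\qquad \Pr[v\in T]=\kappa_v(x^*)\quad\text{for all }v\in V.$$

The algorithmic versions allow node weights and a set $U$ of required nodes. MWBDRTP is the case $U=\{r\}$, $p=0$.

**Theorem 2.2.** *Let $r\in U\subseteq V$, and suppose that some bounded-degree rooted tree contains $U$. Given edge weights $w$ of either sign and node weights $p\ge0$, one can find in polynomial time a rooted tree $T$ containing $U$, with $\deg_T(v)\le c_v+2$ for all $v$, such that*

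$$w(T)+p(T)\ \ge\ w^+(T^*)-2w^-(T^*)+p(T^*)$$

*for every bounded-degree rooted tree $T^*$ containing $U$.*

If $w\ge 0$, no weight is lost. If $w=-\gamma$ for edge costs $\gamma\ge0$, the inequality becomes the prize-collecting guarantee

$$\gamma(T)+p(V\setminus V(T))\le 2\gamma(T^*)+p(V\setminus V(T^*)).$$

**Theorem 2.3.** *Let $U$ be as in Theorem 2.2, and suppose that $c_v\le2$ for all $v\notin U$. Given weights $w$ and $p$ of either sign, one can find in polynomial time a rooted tree $T$ containing $U$, with $\deg_T(v)\le c_v+1$ for all $v$, such that $w(T)+p(T)\ge w(T^*)+p(T^*)$ for every bounded-degree rooted tree $T^*$ containing $U$.*

The case $U=V$ is the theorem of Singh and Lau [20] for upper degree bounds. Taking $U=\{r\}$ and $c\equiv2$, and trying every root, gives a tree of maximum degree three at least as heavy as every path of $G$. The excess of one cannot be removed unless P = NP.

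### 2.2. Tightness

**Proposition 2.4.** *In Theorem 2.1, the bound $c_v+2$ cannot be replaced by $c_v+1$, even if only $\Pr[e\in T]\ge x_e^*$ is required. The factor $2$ cannot be replaced by a smaller constant, even if degrees are unrestricted.*

*Proof.* Let $H$ be a $k$-regular, $k$-edge-connected graph containing $r$. Form $G$ by attaching a pendant edge to each node of $H$, and let $c\equiv2$. Put $x^*=1/k$ on $E(H)$ and $x^*=1$ on the pendant edges.

Inequalities (3) and (5) hold. If $Q$ contains $j\ge1$ nodes of $H$, the edges of $H$ contribute at most $j-1$ to $x^*(E[Q])$, because $j/2\le j-1$ for $j\ge2$. The pendant edges contribute at most $|Q|-j$. If $j=0$, then $E[Q]$ is empty. Thus (1) holds. Every cut has value at least one, so (2) and (4) follow.

If $\Pr[e\in T]\ge x_e^*$ for all $e$, then every tree of the distribution consists of all pendant edges and a spanning tree of $H$.

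First let $H$ be a cubic 3-connected graph with no Hamiltonian path; such graphs exist [22]. Every tree of the distribution then has a node of degree four.

Next let $H$ be a cycle of length $n$. Every tree uses $n-1$ edges of $H$, whereas $x^*(E(H))=n/2$. The factor is therefore at least $2-2/n$. □

## 3. Hierarchical polytopes

For $S\subseteq V$, define two linear forms in the variables $(x,y)\in\mathbb R^E\times\mathbb R^V$:

$$\mu(S)=y(S)-x(E[S]),\qquad \beta(S)=\sum_{v\in S}\bigl(2y_v-x(\delta(v))\bigr)=2\mu(S)-x(\delta(S)).$$

The form $\beta$ is additive on disjoint sets. Comparing coefficients gives, for all $S,L\subseteq V$,

$$\mu(S)+\mu(L)=\mu(S\cap L)+\mu(S\cup L)+x([S\setminus L,\,L\setminus S]),\tag{6}$$

$$\mu(S)+\mu(L)=\mu(S\setminus L)+\mu(L\setminus S)+\beta(S\cap L)+x([S\cap L,\,V\setminus(S\cup L)]).\tag{7}$$

Let $\mathcal H$ be a laminar family of subsets of $V$ with $V\in\mathcal H$. The *children* of $B\in\mathcal H$ are the maximal members properly contained in $B$. The *core* $K_B$ is the set of nodes of $B$ that lie in no child. We call $\mathcal H$ a *hierarchy* if every core is nonempty and $r\in K_V$. The cores partition $V$, and $B_v$ denotes the member whose core contains $v$.

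The polytope $P(\mathcal H)$ is defined by $x\ge0$, $y\ge0$, $y_r=1$ and

$$\mu(S)\ge y_v\qquad\text{for all }v\in S\subseteq V,\tag{8}$$

$$\mu(B_v)=y_v\qquad\text{for all }v\in V,\tag{9}$$

$$\beta(B)\ge0\qquad\text{for all }B\in\mathcal H.\tag{10}$$

For a tree that meets $B$, these conditions say that it contains $K_B$, is connected inside $B$, and has at most two edges in $\delta(B)$.

By (9), all nodes of $K_B$ have the same value $y_v=\mu(B)$, called the *level* of $B$. By (8), no node of $B$ has a larger value. In particular $y\le1$. Applying (8) to the two ends of an edge gives $x_e\le y_v$ for $e\in\delta(v)$.

For $d\in\mathbb Z_+^V$ and $W\subseteq V$, let $P(\mathcal H,d,W)$ be the set of points of $P(\mathcal H)$ that satisfy

$$x(\delta(v))\le d_v\,y_v\qquad\text{for all }v\in W.\tag{11}$$

**Theorem 3.1.** *Suppose that $P(\mathcal H,d,V)\ne\emptyset$. Given weights $w$ and $p$ of either sign, one can find in polynomial time a rooted tree $T$ containing $K_V$, with $\deg_T(v)\le d_v+1$ for all $v$, such that*

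$$w(T)+p(T)\ge\max\{wx+py : (x,y)\in P(\mathcal H,d,V)\}.$$

*Consequently, every point of $P(\mathcal H,d,V)$ is a convex combination of the edge-and-node incidence vectors of such trees.*

The proof is divided into five lemmas and is completed at the end of the section. A bar over a linear form denotes its value at the current point $(\bar x,\bar y)$.

### 3.1. The algorithm

**Algorithm 1: Rounding in a hierarchical polytope**

**Input:** $G$, $r$, $\mathcal H$, $d$, $w$, $p$. **Output:** a rooted tree.

Set $W=V$. Repeatedly compute an extreme point $(\bar x,\bar y)$ maximizing $wx+py$ over $P(\mathcal H,d,W)$ on the current graph, and perform the first applicable step below. If none applies, return the current graph.

- **(a)** If some coordinate is zero, delete all edges with $\bar x_e=0$ and all nodes with $\bar y_v=0$. Restrict $W$ and the members of $\mathcal H$ to the remaining nodes, discarding empty members.
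- **(b)** If some $v\in W$ has degree at most $d_v+1$ in the current graph, remove $v$ from $W$.
- **(c)** If a member of $\mathcal H$ has the same level as its parent, remove it from $\mathcal H$.
- **(d)** If $S$ is a union of children of one member, and two distinct children $B',B''$ in this union satisfy $\bar\mu(S)=\bar\mu(B')=\bar\mu(B'')$, replace $B'$ and $B''$ by $S$ in $\mathcal H$.

**Lemma 3.2.** *After each step, $\mathcal H$ is a hierarchy, the current point remains feasible, and no node leaves the core that contains $r$. Algorithm 1 runs in polynomial time.*

*Proof.* In step (a), all edges at a deleted node have value zero. Members of level zero disappear. Every other member keeps its core and its values of $\bar\mu$ and $\bar\beta$. Step (b) only removes a constraint. Step (c) adds a core to the core of the parent, which has the same level.

In step (d), the new family is laminar and the core of $S$ is $K_{B'}\cup K_{B''}$. The other cores do not change. So (9) holds, and $\bar\beta(S)\ge0$ by additivity.

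Every step decreases $|V|+|E|+|W|+|\mathcal H|$. By (6), $\mu$ is submodular whenever $x\ge0$, so (8) can be separated in polynomial time. To test (d) for given $B'$ and $B''$, minimize $\bar\mu$ over the unions of children that contain both. □

### 3.2. Uncrossing

Call a point $(\bar x,\bar y)\in P(\mathcal H)$ *reduced* if all its coordinates are positive and neither (c) nor (d) applies. Lemmas 3.3 to 3.5 concern a fixed reduced point, which need not be extreme.

A pair $(S,v)$ with $v\in S$ is *tight* if $\bar\mu(S)=\bar y_v$, and then $S$ is a *tight set*. Let $\Lambda$ be the vector space spanned by

- the forms $\mu(S)-y_v$ of the tight pairs, and
- the forms $\beta(B)$ with $B\in\mathcal H$ and $\bar\beta(B)=0$.

All forms of $\Lambda$ vanish at $(\bar x,\bar y)$. By (9), $y_u-y_v\in\Lambda$ whenever $u$ and $v$ lie in one core. Let $\mathcal L$ be a maximal laminar family of tight sets that contains $\mathcal H$.

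**Lemma 3.3.** *The space $\Lambda$ is unchanged if only the tight pairs $(S,v)$ with $S\in\mathcal L$ are used in its definition.*

*Proof.* Let $\Lambda_0$ be the space so obtained. Suppose that some tight pair $(S,v)$ has its form outside $\Lambda_0$, and choose it so that $S$ crosses as few members of $\mathcal L$ as possible. By maximality of $\mathcal L$, it crosses at least one.

We use a standard fact [11]. If $S$ crosses $L\in\mathcal L$, then each of $S\cap L$, $S\cup L$, $S\setminus L$ and $L\setminus S$ crosses fewer members of $\mathcal L$ than $S$ does. Indeed, none of them crosses $L$, and a member that crosses one of them also crosses $S$. Hence any tight pair on one of these four sets has its form in $\Lambda_0$.

*Case 1: there is a tight pair $(L,u)$ such that $L\in\mathcal L$ crosses $S$, and $u\in S$ or $v\in L$.*

Rename $u,v$ as $a,b$ so that $a\in S\cap L$. By (6) and (8),

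$$\bar y_u+\bar y_v=\bar\mu(S\cap L)+\bar\mu(S\cup L)+\bar x([S\setminus L,L\setminus S])\ge\bar y_a+\bar y_b .$$

Equality holds. So $(S\cap L,a)$ and $(S\cup L,b)$ are tight, and $[S\setminus L,L\setminus S]$ is empty because $\bar x>0$. Identity (6) now gives $\mu(S)-y_v\in\Lambda_0$, a contradiction.

*Case 2: there is no such pair.*

Take any tight pair $(L,u)$ with $L\in\mathcal L$ crossing $S$. Then $v\in S\setminus L$ and $u\in L\setminus S$. We claim that $B_a\subseteq S\cap L$ for every $a\in S\cap L$.

The pair $(B_a,a)$ is tight and $a\in S$. As we are not in Case 1, $B_a$ does not cross $S$. By laminarity it does not cross $L$. If $B_a\not\subseteq S\cap L$, it therefore contains one of $S$ and $L$. Since these two sets cross, it then contains both. But now

$$\bar y_a=\bar\mu(B_a)\ge\bar y_u=\bar\mu(L)\ge\bar y_a,$$

so $(L,a)$ is a tight pair of the kind described in Case 1. This proves the claim.

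Thus $S\cap L$ is a disjoint union of members of $\mathcal H$, and $\bar\beta(S\cap L)\ge0$ by (10). By (7) and (8),

$$\bar y_v+\bar y_u=\bar\mu(S\setminus L)+\bar\mu(L\setminus S)+\bar\beta(S\cap L)+\bar x([S\cap L,V\setminus(S\cup L)])\ge\bar y_v+\bar y_u .$$

It follows that $(S\setminus L,v)$ and $(L\setminus S,u)$ are tight and that the edge set in the last term is empty. Moreover $\bar\beta$ vanishes on each member in the union, so $\beta(S\cap L)\in\Lambda_0$. Identity (7) gives $\mu(S)-y_v\in\Lambda_0$, again a contradiction. □

Let $n=|V|$, and let $s$ be the number of members $B\in\mathcal H$ with $\bar\beta(B)>0$.

**Lemma 3.4.** $\dim\Lambda\le 2n-1-s$.

*Proof.* We first show that, for each $S\in\mathcal L$, all nodes $v$ for which $(S,v)$ is tight lie in one core. Since (c) does not apply, every child has a smaller level than its parent. Let $B$ be the smallest member of $\mathcal H$ containing $S$.

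If $S$ meets $K_B$, a tight pair $(S,v)$ has $\bar y_v=\bar\mu(S)\ge\bar\mu(B)$, so $v\in K_B$.

Otherwise $S$ is a union of children of $B$, since it crosses none of them. If $(S,v)$ is tight and $v$ lies in the child $B'$, then $\bar\mu(B')\le\bar\mu(S)=\bar y_v$. Hence $v\in K_{B'}$ and $\bar\mu(B')=\bar\mu(S)$. Since (d) does not apply, only one child has this property.

By Lemma 3.3, $\Lambda$ is therefore spanned by the following forms:

- $n-|\mathcal H|$ differences $y_u-y_v$ within cores;
- one form for each member of $\mathcal L$ with at least two nodes, since singletons give the zero form;
- $|\mathcal H|-s$ forms $\beta(B)$.

A laminar family on $n$ nodes has at most $n-1$ members with two or more nodes. The bound follows. □

### 3.3. Counting

**Lemma 3.5.** *The graph is connected, and*

$$\sum_{v\in V}\frac{\bar x(\delta(v))}{\bar y_v}\ge 2n-2s .$$

*Equality implies that $\bar\beta(B)=0$ for every $B\in\mathcal H\setminus\{V\}$.*

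*Proof.* For nonempty $S\subseteq V\setminus\{r\}$, we have $\bar\mu(V\setminus S)\ge1=\bar\mu(V)$. Hence

$$\bar x(\delta(S))=\bar\mu(S)+\bar\mu(V\setminus S)-\bar\mu(V)\ge\bar\mu(S)>0,$$

and the graph is connected.

By additivity and (10), $\bar\beta(K_B)\le\bar\beta(B)$. Summing over the cores gives

$$\sum_{v\in V}\Bigl(2-\frac{\bar x(\delta(v))}{\bar y_v}\Bigr)=\sum_{B\in\mathcal H}\frac{\bar\beta(K_B)}{\bar\mu(B)}\le\sum_{B\in\mathcal H}\frac{\bar\beta(B)}{\bar\mu(B)} .$$

The last sum has $s$ nonzero terms. Each equals $2-\bar x(\delta(B))/\bar\mu(B)$, which is at most $2$, and less than $2$ unless $B=V$. □

**Lemma 3.6.** *When Algorithm 1 stops, the current graph is a tree and all coordinates of $(\bar x,\bar y)$ equal one.*

*Proof.* The point is reduced and extreme. All constraints other than $y_r=1$ are homogeneous. So the tight homogeneous constraints span a space of dimension $|E|+n-1$.

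This space is spanned by $\Lambda$ and the forms $g_v=x(\delta(v))-d_vy_v$ of the tight constraints (11). Choose $W_0\subseteq W$ so that the forms $g_v$, $v\in W_0$, are tight and form a basis of this space modulo $\Lambda$. Lemma 3.4 gives

$$|E|\le n-s+|W_0|.\tag{12}$$

For each node put

$$\sigma_v=\sum_{e\in\delta(v)}\Bigl(1-\frac{\bar x_e}{\bar y_v}\Bigr).$$

Every term is nonnegative. By Lemma 3.5 and (12),

$$\sum_{v\in V}\sigma_v\le 2|E|-(2n-2s)\le 2|W_0|.\tag{13}$$

For $v\in W_0$ we have $\sigma_v=|\delta(v)|-d_v\ge2$, because (b) does not apply. Thus equality holds throughout (13), which has two consequences.

(i) If $v\notin W_0$ and $e=uv$, then $\bar x_e=\bar y_v$. The pair $(\{u,v\},u)$ is then tight, so $x_e-y_v\in\Lambda$.

(ii) By Lemma 3.5, $\beta(B)\in\Lambda$ for every member $B\ne V$.

Suppose that $W_0$ meets a core $K=K_B$. Fix $u\in K$ and work modulo $\Lambda$, so that $y_v\equiv y_u$ for all $v\in K$. The form $\beta(K)$ equals $\beta(B)$ minus the forms $\beta$ of the children of $B$. By (ii), $\beta(K)\equiv0$ if $B\ne V$, and $\beta(K)\equiv2\mu(V)\equiv2y_u$ if $B=V$. In both cases

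$$\sum_{v\in K}x(\delta(v))=2y(K)-\beta(K)$$

is congruent to a multiple of $y_u$. By (i), so is $x(\delta(v))$ for each $v\in K\setminus W_0$. Therefore

$$\sum_{v\in K\cap W_0}g_v\equiv\alpha\,y_u$$

for some number $\alpha$. Evaluating at $(\bar x,\bar y)$ gives $\alpha=0$. This contradicts the independence of the forms $g_v$ modulo $\Lambda$.

Hence $W_0=\emptyset$. By (i), $\bar x_{uv}=\bar y_u=\bar y_v$ for every edge $uv$. The graph is connected and $\bar y_r=1$, so all coordinates equal one. Finally, $\bar\mu(V)=1$ gives $|E|=n-1$. □

*Proof of Theorem 3.1.* By Lemma 3.2 the optimal value never decreases. By Lemmas 3.2 and 3.6, the output is a tree that attains the last optimal value and contains the original core $K_V$. A node removed from $W$ had degree at most $d_v+1$ at that moment, and no edge is ever added. A node still in $W$ satisfies (11).

If some point of $P(\mathcal H,d,V)$ were outside the convex hull of the trees described in the theorem, a rational separating vector $(w,p)$ would contradict the first assertion. □

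*Proof of Theorem 2.3.* Take $\mathcal H=\{V\}\cup\{\{v\}:v\notin U\}$ and $d=c$. Then $K_V=U$. The incidence vector of a bounded-degree rooted tree containing $U$ satisfies (8), (9) and (11). It satisfies (10) because $\beta(V)=2$ and the nodes outside $U$ have degree at most two. Apply Theorem 3.1. □

## 4. From the relaxation to a hierarchical polytope

**Proposition 4.1.** *Let $x^*\in\mathcal R(G,r,c)$ and $\kappa=\kappa(x^*)$. There are a hierarchy $\mathcal H$ with $K_V=\{v:\kappa_v=1\}$ and a vector $\bar x$ such that*

$$x^*\le\bar x\le2x^*\qquad\text{and}\qquad(\bar x,\kappa)\in P(\mathcal H,c+1,V).$$

*The hierarchy can be computed from $x^*$ in polynomial time.*

We build $\mathcal H$ from minimum cuts and obtain $\bar x$ by using each edge in both directions. Inequalities (1) and (2) are needed only in Lemma 4.4.

### 4.1. The hierarchy

Take a Gomory–Hu tree [9] for the capacities $x^*$ and root it at $r$. Let $D_v$ be the set consisting of $v$ and its descendants. The minimum value of an $r$–$v$ cut is the least value of $x^*(\delta(D_u))$ over the nodes $u\ne r$ on the tree path from $r$ to $v$. So if $v'$ is the parent of $v$, then

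$$\kappa_v=\min\{\kappa_{v'},\,x^*(\delta(D_v))\}.$$

Let $\mathcal H$ consist of $V$ and the sets $D_v$ with $\kappa_v<\kappa_{v'}$. Each such $D_v$ has $v$ in its core. Thus $\mathcal H$ is a hierarchy, $K_V=\{v:\kappa_v=1\}$, and

$$x^*(\delta(B_v))=\kappa_v\qquad\text{whenever }B_v\ne V.\tag{14}$$

By (3), (4) and (14),

$$x^*(\delta(v))\le c_v\kappa_v\qquad\text{for all }v\in V.\tag{15}$$

### 4.2. Orienting the edges

Replace each edge $e$ by two opposite arcs of capacity $x^*_e$. Add one arc of capacity one from a new node outside $V$ to $r$. For an arc vector $z$ and $S\subseteq V$, let $z^-(S)$ be the total value of the arcs entering $S$.

Call $z$ *admissible* if it lies between zero and the capacities and satisfies $z^-(S)\ge\kappa_v$ for all $v\in S\subseteq V$. The capacity vector is admissible. The arcs entering $B_v$ have total capacity exactly $\kappa_v$, also when $B_v=V$. So every admissible vector saturates all arcs that enter a member of $\mathcal H$.

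**Lemma 4.2.** *Let $z$ be admissible and let $v\in V$. Suppose that $z'$ lies between zero and the capacities and differs from $z$ only on arcs from $B_v$ to $v$. If $z'^-(S)\ge\kappa_v$ whenever $v\in S\subseteq B_v$, then $z'$ is admissible.*

*Proof.* Only sets $S$ containing $v$ are affected. For these, submodularity gives

$$z'^-(S)\ge z'^-(S\cap B_v)+z'^-(S\cup B_v)-z'^-(B_v)\ge\kappa_v+z^-(S\cup B_v)-\kappa_v\ge\max_{u\in S}\kappa_u .$$

□

Given an admissible $z$, call $S$ *critical for $v$* if $v\in S\subseteq B_v$ and $z^-(S)=\kappa_v$. The set $B_v$ is critical for $v$. By submodularity, the intersection of two sets critical for $v$ is critical for $v$.

The next lemma is a capacitated form of a theorem of Lovász [19], proved here for completeness.

**Lemma 4.3.** *There is an admissible $z$ with $z^-(\{v\})=\kappa_v$ for all $v\in V$.*

*Proof.* Take an admissible $z$ of minimum total value, and let $X$ be the smallest set critical for $v$. An arc from $X$ to $v$ enters no set critical for $v$. If its value were positive, Lemma 4.2 would allow us to decrease it. So every positive arc into $v$ enters $X$, and $\kappa_v\le z^-(\{v\})\le z^-(X)=\kappa_v$. □

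Let $Z$ be the polytope of all vectors as in Lemma 4.3. For $z\in Z$ and $e=uv$, put $x^z_e=z_{uv}+z_{vu}$. Then $x^z\le2x^*$, and we claim that

$$(x^z,\kappa)\in P(\mathcal H,c+1,V).\tag{16}$$

At this point $\mu(S)=z^-(S)$, which gives (8) and (9). For $B\ne V$ we have $x^z(\delta(B))\le2x^*(\delta(B))=2\mu(B)$, and $\beta(V)=2$, so (10) holds. Finally, the arcs entering $v$ carry $\kappa_v$, and by (15) the arcs leaving $v$ carry at most $c_v\kappa_v$. This gives (11).

Call an edge $e$ *deficient* if $x^z_e<x^*_e$. An edge between different cores has an arc that enters a member of $\mathcal H$, and that arc is saturated. So both ends of a deficient edge lie in one core.

**Lemma 4.4.** *Some $z\in Z$ has no deficient edge.*

*Proof.* Choose $z\in Z$ minimizing $\sum_e\max\{x^*_e-x^z_e,0\}$ and, subject to this, with as many deficient edges as possible. Suppose that a deficient edge exists.

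For a deficient edge $uv$, let $X(uv)$ be the smallest set that contains $u$ and is critical for $v$. This is symmetric in $u$ and $v$, since they lie in one core. Choose a deficient edge $e_0$ for which $X=X(e_0)$ has the fewest nodes. Let $K_B$ be the core containing its ends, and let $\ell$ be the value of $\kappa$ on $K_B$. Let $Q$ be the set of ends of the deficient edges in $E[X\cap K_B]$.

*Claim. If $v\in Q$, $a\in X$ and $z_{av}>0$, then the edge $av$ is deficient, and hence $a\in Q$.*

Take a deficient edge $uv$ in $E[X\cap K_B]$. Then $X(uv)\subseteq X$, so $X(uv)=X$ by the choice of $e_0$. Suppose that $av$ is not deficient, so that $a\ne u$. Increase $z_{uv}$ and decrease $z_{av}$ by a small $\varepsilon>0$. This respects the capacities, because $z_{uv}<x^*_{uv}$, and it preserves $z^-(\{v\})$.

A set critical for $v$ that contains $u$ also contains $X$, and hence $a$. Its entering value is unchanged. A critical set that omits $u$ gains $\varepsilon$ and loses at most $\varepsilon$. By Lemma 4.2, the new vector lies in $Z$ when $\varepsilon$ is small.

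If $x^z_{av}>x^*_{av}$, the minimized sum has decreased. If $x^z_{av}=x^*_{av}$, the sum is unchanged, all deficient edges stay deficient, and $av$ becomes deficient. Either outcome contradicts the choice of $z$. This proves the claim.

By the claim, every positive arc entering $Q$ also enters $X$. Thus $z^-(Q)\le z^-(X)=\ell$. The claim also shows that every edge $e\in E[Q]$ with $x^z_e>0$ is deficient. Since $e_0\in E[Q]$,

$$x^*(E[Q])>x^z(E[Q])=|Q|\,\ell-z^-(Q)\ge(|Q|-1)\,\ell .$$

If $B=V$, this violates (1). Otherwise, by (14), it violates (2) with $S=B$. □

*Proof of Proposition 4.1.* Take the hierarchy of Section 4.1 and $\bar x=x^z$ with $z$ as in Lemma 4.4, and use (16). □

### 4.3. Proofs of the main theorems

*Proof of Theorem 2.1.* Apply the last assertion of Theorem 3.1, with $d=c+1$, to the point $(\bar x,\kappa)$ of Proposition 4.1. □

*Proof of Theorem 2.2.* Maximize $w^+x-2w^-x+py$ subject to $x\ge0$, $0\le y\le1$, $y_v=1$ for $v\in U$, inequalities (8), and

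$$x(\delta(v))\le c_vy_v\quad(v\in V),\qquad y_v\le x(\delta(S))\quad(v\in S\subseteq V\setminus\{r\}).\tag{17}$$

These constraints can be separated in polynomial time, and every tree $T^*$ of the statement satisfies them. Let $(x^*,y^*)$ be optimal.

By (8), $x^*(E[Q])\le(|Q|-1)\max_{v\in Q}y^*_v$ for every nonempty $Q$. Together with (17) and $y^*\le1$, this shows that $x^*\in\mathcal R(G,r,c)$ and $y^*\le\kappa(x^*)$.

Let $\mathcal H$ and $(\bar x,\kappa)$ be given by Proposition 4.1. Then $U\subseteq K_V$. Since $p\ge0$,

$$w\bar x+p\kappa\ \ge\ w^+x^*-2w^-x^*+py^*\ \ge\ w^+(T^*)-2w^-(T^*)+p(T^*).$$

Now run Algorithm 1 with $\mathcal H$ and $d=c+1$. The vector $\bar x$ is needed only in the analysis. □

## 5. Connected subgraphs and tours

If cycles are allowed, the problem becomes that of finding a maximum-weight connected subgraph of bounded degree. This problem also has no constant-factor approximation unless P = NP [1]. For it, (1) and (2) are valid when $|Q|=2$, and these cases suffice.

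**Theorem 5.1.** *Let $x^*$ satisfy (3)–(5), and (1)–(2) for $|Q|=2$. Then the conclusion of Theorem 2.1 holds with connected subgraphs containing $r$ in place of rooted trees. Theorem 2.2 also holds when this replacement is made throughout its statement.*

*Proof.* Construct $\mathcal H$ as in Section 4.1 and take any $z\in Z$, so that (16) holds. Let $E_0$ be the set of edges with both ends in one core. Introduce variables $h_e\ge0$ for $e\in E_0$, and put $h_e=0$ for the other edges. Consider the polytope given by $(x,y)\in P(\mathcal H)$ and

$$x_e+h_e\le y_v\quad(v\in V,\ e\in E_0\cap\delta(v)),\qquad (x+h)(\delta(v))\le(c_v+1)\,y_v\quad(v\in W).$$

For $W=V$, it contains the point $x=x^z$, $y=\kappa$, $h=(x^*-x^z)^+$. Indeed, deficient edges lie in $E_0$, and $x_e+h_e=\max\{x^z_e,x^*_e\}$. For $e\in E_0\cap\delta(v)$ this is at most $\kappa_v$, by (16) and the cases $|Q|=2$ of (1) and (2). For every edge $e=av$ it is at most $x^*_e+z_{av}$, so (15) gives the degree constraints. Moreover $x^*\le x+h\le2x^*$.

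Run Algorithm 1 on this polytope, with $d=c+1$ and objective $w(x+h)+py$. In step (a), use $\bar x_e+\bar h_e$ as the value of the edge $e$. Cores only merge, so the edges of $E_0$ stay inside cores. Lemma 3.2 remains valid.

When the algorithm stops, let $E_1$ and $E_2$ be the supports of $\bar x$ and $\bar h$, and discard the variables that are zero. The point $(\bar x,\bar y)$ is reduced on the graph $(V,E_1)$, so Lemmas 3.3 to 3.5 apply to it.

Let $F$ be the set of edges $e=uv\in E_2$ with $\bar x_e+\bar h_e=\bar y_v$. Enlarge $\Lambda$ to a space $\Lambda'$ by adding the forms $x_e+h_e-y_v$ for $e\in F$. The two ends of $e$ give the same form modulo $\Lambda$, so $\dim\Lambda'\le\dim\Lambda+|F|$. Choose $W_0$ as in Lemma 3.6, now modulo $\Lambda'$. In place of (12) we get

$$|E_1|+|E_2\setminus F|\le n-s+|W_0| .$$

Define $\sigma_v$ using $\bar x+\bar h$ in place of $\bar x$. Edges of $F$ contribute zero, so Lemma 3.5 gives

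$$\sum_{v\in V}\sigma_v\ \le\ \sum_{v\in V}\ \sum_{e\in\delta(v)\cap E_1}\Bigl(1-\frac{\bar x_e}{\bar y_v}\Bigr)+2|E_2\setminus F|\ \le\ 2|W_0| .$$

The first inequality is strict unless $E_2=F$ and $E_1\cap E_2=\emptyset$. As before, $\sigma_v\ge2$ on $W_0$, so equality holds throughout. Hence $h_e-y_v\in\Lambda'$ for all $e\in E_2\cap\delta(v)$. Statements (i) and (ii) in the proof of Lemma 3.6 hold for $(V,E_1)$.

Each degree form is now congruent modulo $\Lambda'$ to $x(\delta(v))$ plus a multiple of $y_v$. The dependence argument of Lemma 3.6 therefore gives $W_0=\emptyset$. It follows that $\bar y\equiv1$, that $(V,E_1)$ is a tree, and that $\bar x+\bar h\equiv1$ on the current graph.

So the output is a connected subgraph with degrees at most $c_v+2$ whose weight is at least the initial optimal value. Separation gives the distribution, as in Theorem 3.1. For the algorithmic assertion, repeat the proof of Theorem 2.2 with (8) replaced in the first linear program by $x_e\le y_v$ for $e\in\delta(v)$. □

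Theorem 2.1 also strengthens the existence part of the tree decomposition used for the prize-collecting travelling salesman problem ([4, Lemma 12], [3, Lemma 3]). The trees can be taken to have maximum degree three.

**Corollary 5.2.** *Let $x\ge0$ and $y$ satisfy $y_r=1$, $x(\delta(r))\le2$, $x(\delta(v))=2y_v$ for $v\ne r$, and $x(\delta(S))\ge2y_v$ for $v\in S\subseteq V\setminus\{r\}$. Then there is a distribution on rooted trees $T$ of maximum degree at most three with $\Pr[v\in T]=y_v$ and $\Pr[e\in T]\le x_e$ for all $v$ and $e$.*

*Proof.* Put $x^*=x/2$ and $c\equiv1$. Then $\kappa(x^*)=y$, and (3)–(5) hold. For $|Q|\ge2$,

$$x^*(E[Q])\le\tfrac12\,y(Q)\le(|Q|-1)\max_{v\in Q}y_v,$$

which gives (1) and (2). Apply Theorem 2.1. □

## 6. Concluding remarks

In every graph, inequalities (1)–(5) describe the bounded-degree rooted tree polytope up to two units of capacity and a factor of two. The factor disappears for nonnegative weights. One unit of capacity is spent on entering a hierarchical polytope and the other on rounding within it.

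We have not determined whether an excess of one can be achieved in polynomial time for nonnegative edge weights and arbitrary capacities. Proposition 2.4 shows only that the bound given by $\mathcal R(G,r,c)$ is too weak for this. The points used there violate the rooted matching-partition inequalities of [14], so it is natural to ask whether adding those inequalities lowers the excess to one. A second question is whether the method extends to packing several rooted trees under shared capacities [13, 14].
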